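\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ei}{\mathcal E_{\mathrm{int}}}
\newcommand{\Er}{\mathcal E_{\mathrm{MinMC}}}

\title{Can averaging replace the ridge term\\ in parametric Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price that depends on a model parameter is traditionally computed by Monte Carlo
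at selected models, followed by interpolation. Detering, Hufnagel and Kr\"uhner
report that ridge regression on one sample per model (MinMC) does better. We ask
whether an advantage remains when the interpolation nodes and sample sizes are
chosen optimally and both methods use the same reproducing kernel. If the ridge
leverage function of the kernel satisfies a pointwise doubling condition, we show
that there are nodes at which plain kernel interpolation is both accurate and
stable. For homogeneous kernels with eigenvalues of order $j^{-2s}$, both methods
then have mean squared error of order $B^{-2s/(2s+1)}$ with $B$ simulations. The
result also gives stable interpolation nodes of optimal order for Sobolev spaces of
mixed smoothness. For general kernels the advantage of MinMC is polynomial. We
construct a kernel with eigenvalues of the same order for which no deterministic or
random choice of nodes and sample sizes beats $B^{-2s/(2s+3/2)}$, up to logarithms.
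The order $B^{-2s/(2s+2)}$ can always be reached by interpolation.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be a separable metric space of models, and let
$$h_0(\theta):=\E_\theta[X],\qquad \theta\in\Gamma,$$
be the price of a payoff $X$ in the model $\theta$. We want to approximate $h_0$ in
$\mathcal L^2(\mu)$, for a probability measure $\mu$ on $\Gamma$, from $B$
independent simulations. All we know is that $h_0$ lies in a reproducing kernel
Hilbert space (RKHS) $H$ with norm $\|\cdot\|$.

The \emph{classical method} selects nodes $S=\{\theta_1,\dots,\theta_n\}$ and sample
sizes $M_i\geq1$ with $\sum_iM_i\le B$. It computes the average $\bar X_i$ of $M_i$
payoffs in the model $\theta_i$ and returns the kernel interpolant
\begin{equation}\label{eq:classical}
 I_S\bar X:=\operatorname{argmin}\big\{\|h\|:\ h\in H,\ h(\theta_i)=\bar X_i
 \text{ for all }i\big\}.
\end{equation}
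The method \emph{MinMC} of Detering, Hufnagel and Kr\"uhner \cite{DHK} draws
independent models $\Theta_1,\dots,\Theta_B$ from $\mu$, simulates one payoff $X_i$
in each, and returns
\begin{equation}\label{eq:minmc}
 h_{B,\lambda}:=\operatorname*{argmin}_{h\in H}\
 \frac1B\sum_{i=1}^B(h(\Theta_i)-X_i)^2+\lambda\|h\|^2 .
\end{equation}
The experiments in \cite{DHK} favour MinMC over Monte Carlo on a fixed grid. They
also suggest that averaging several payoffs per model helps, and that $\lambda=0$
works well, a case which is left without proof. These observations are connected:
with averaged payoffs and $\lambda\downarrow0$, the exact minimizer
\eqref{eq:minmc} becomes \eqref{eq:classical}. This raises the following question.
\begin{quote}
With the best nodes and sample sizes, does the classical method converge as fast as
MinMC? That is, can averaging replace the ridge term?
\end{quote}

The answer depends on the kernel, and the decay of its eigenvalues does not decide
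it. Suppose that they have order $j^{-2s}$ with $s>1/2$. Then MinMC has mean squared
error $O(B^{-2s/(2s+1)})$. We prove the following for the classical method.
\begin{itemize}
\item It attains the same rate under a pointwise doubling condition. The condition
holds, for instance, for every translation-invariant kernel on a torus with this
eigenvalue decay.
\item For some kernel, every choice of nodes and sample sizes has error at least
$B^{-2s/(2s+3/2)}$, up to logarithms.
\item For every kernel, some choice has error $O(B^{-2s/(2s+2)})$.
\end{itemize}
We do not determine the exact worst-case exponent between the last two bounds.

The difficulty is that one set of nodes has two tasks. It must be dense enough to
determine $h_0$, and sparse enough for interpolation not to amplify the simulation
error. Under the doubling condition there is room between these requirements, and
we meet both with the method of interlacing polynomials. In the counterexample,
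accuracy forces the number of nodes up to a plateau of the spectrum, where every
interpolation matrix has many small singular values.

\subsection{Literature review}

The rate proved in \cite{DHK} for the expected $\mathcal L^2(\mu)$-error of MinMC is
$B^{-1/10}$. For bounded kernels the theory of ridge regression gives better rates
\cite{CDV,MR}, and we compare with these. Interpolation of simulated prices is
analysed for analytic price functions in \cite{GGMM}.

Kernel interpolation of noisy data is known to perform poorly at i.i.d.\ nodes with
one observation each \cite{RZ,LZL,Yang}. Those results cover Sobolev kernels, where
averaging on a regular grid removes the problem. Our lower bound applies to all
nodes and all sample sizes. The idea that a long tail of the spectrum acts like a
ridge term is from \cite{LR,BLLT}, and it motivates our doubling condition.

For Sobolev kernels, quasi-uniform nodes give both accuracy and stability, see
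\cite{Sch,DMS,HNSW}. These proofs use the geometry of the domain. For a general
RKHS, Dolbeault, Krieg and Ullrich \cite{DKU} showed that there are nodes of optimal
accuracy; see \cite{KU} for a survey and \cite{BBC} for interpolation at
determinantal nodes. The stable methods in this line of work are oversampled
weighted least squares. The interpolant inherits their accuracy on exact data, but
not their stability. Theorem~\ref{t:stable} adds stability of the interpolant and a
lower bound for the kernel matrix. Theorem~\ref{t:separation} shows that this is
impossible without a further condition. We are not aware of an earlier result of
either kind for general kernels.

Our tools are borrowed. The upper bounds rest on the work of Marcus, Spielman and
Srivastava \cite{MSS}. The repeated halving in Lemma~\ref{l:discretize} follows
\cite{NOU,DKU}. Lower Riesz bounds are obtained from Naimark complements in
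\cite{BCMS}, and block-diagonal versions of \cite{MSS} for simultaneous selection
appear in \cite{Bow}. Proposition~\ref{p:universal} uses the classical
maximal-volume argument, cf.\ \cite{GTZ}. Combining a union bound with estimates for
intermediate singular values goes back to Szarek \cite{Sz90,Sz91}.

Section~\ref{s:main} states the results and Section~\ref{s:proofs} proves them.
Section~\ref{s:case} treats two concrete spaces. The appendices collect the
selection lemmas and the facts on Gaussian matrices.

\section{Main results}\label{s:main}

Let $\{0\}\neq H\subset C(\Gamma,\R)$ be an RKHS with kernel $k$, and put
$k_\theta:=k(\theta,\cdot)$. Since $\Gamma$ is separable, so is $H$. We write
$\|\cdot\|_2$ for the norm of $\mathcal L^2(\mu)$. Inequalities between symmetric
operators refer to the semidefinite order.

\begin{assumptions}\ 
\begin{enumerate}[label=(A\arabic*),leftmargin=2cm]
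\item\label{A1} The support of $\mu$ is $\Gamma$, and $k(\theta,\theta)\le1$ for
all $\theta$.
\item\label{A2} The simulator satisfies $h_0\in H$, $\|h_0\|\le1$ and
$\Var_\theta[X]\le1$ for all $\theta$.
\end{enumerate}
\end{assumptions}

The operator $Q:=\int k_\theta\otimes k_\theta\,\mu(d\theta)$ on $H$ satisfies
$\langle Qf,f\rangle=\|f\|_2^2$ and $\Tr\,Q\le1$. Let
$\sigma_1\ge\sigma_2\ge\dots>0$ be its eigenvalues, with
$\mathcal L^2(\mu)$-orthonormal eigenfunctions $e_j$. The \emph{ridge leverage
function} and the \emph{effective dimension} are
\begin{align}
 \tau_\lambda(\theta)&:=\langle k_\theta,(Q+\lambda)^{-1}k_\theta\rangle
 =\sum_j\frac{\sigma_j\,e_j(\theta)^2}{\sigma_j+\lambda}
 =\sup_{f\neq0}\frac{f(\theta)^2}{\|f\|_2^2+\lambda\|f\|^2},\label{eq:tau}\\
 \Nc(\lambda)&:=\int\tau_\lambda\,d\mu=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}.
 \notag
\end{align}

A \emph{design} consists of nodes $S$ with invertible kernel matrix
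$K_S:=(k(\theta_i,\theta_j))_{i,j}$ and of sample sizes with $\sum_iM_i\le B$. It
may be random, but it is chosen before the simulations are run. We set
$I_\emptyset:=0$ and write $I_Sh$ for the interpolant of the values of $h$. Then
$I_Sh$ is the orthogonal projection of $h$ onto the span of the $k_{\theta_i}$, and
$\|I_Sy\|^2=y^\top K_S^{-1}y$ for $y\in\R^n$. The Lagrange function $\ell_i$ is the
interpolant of the $i$-th unit vector. Given the design,
\begin{equation}\label{eq:risk}
 \E\|I_S\bar X-h_0\|_2^2=\|h_0-I_Sh_0\|_2^2
 +\sum_{i=1}^n\frac{\Var_{\theta_i}[X]}{M_i}\,\|\ell_i\|_2^2 .
\end{equation}
With suprema over all simulators that satisfy \ref{A2}, we compare
$$\Ei(B):=\inf_{\text{designs}}\sup\ \E\|I_S\bar X-h_0\|_2^2,\qquad
 \Er(B):=\inf_{\lambda>0}\sup\ \E\|h_{B,\lambda}-h_0\|_2^2 .$$
By \cite[Theorem 1]{MR} there is an absolute constant $C$ such that
\begin{equation}\label{eq:ridge}
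 \Er(B)\le C\Big(\lambda+\frac{\Nc(\lambda)}B\Big),\qquad\lambda\ge1/B .
\end{equation}

Our first result gives the same bound without a ridge term.

\begin{theorem}\label{t:stable}
Suppose that there are $\gamma\in(0,1)$ and $\lambda_0>0$ such that
\begin{equation}\label{eq:D}\tag{D}
 \tau_{\gamma\lambda}(\theta)\ge2\,\tau_\lambda(\theta)
 \qquad\text{for all }\theta\in\Gamma,\ 0<\lambda\le\lambda_0 .
\end{equation}
Then there is a constant $C$, depending only on $\gamma$, with the following
property. For every $\lambda\le\lambda_0$ there are nodes
$S=\{\theta_1,\dots,\theta_n\}$ with $n\le C\Nc(\lambda)$ and
$\sum_i1/\tau_\lambda(\theta_i)\le C$ such that
\begin{enumerate}[label=(\roman*)]
\item $\|h-I_Sh\|_2^2\le C\lambda\|h\|^2$ for all $h\in H$,
\item $K_S\ge C^{-1}\lambda\,\diag(\tau_\lambda(\theta_i))$,
\item $\|I_Sy\|_2^2\le C\sum_iy_i^2/\tau_\lambda(\theta_i)$ for all $y\in\R^n$.
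\end{enumerate}
Moreover, $\Ei(B)\le C(\lambda+\Nc(\lambda)/B)$ for all $B\geq1$ and
$\lambda\le\lambda_0$. This bound is achieved by a deterministic design with equal
sample sizes.
\end{theorem}

We call $k$ \emph{homogeneous} if $\tau_\lambda(\theta)\asymp\Nc(\lambda)$ uniformly
in $\theta\in\Gamma$ and $\lambda\le1$.

\begin{corollary}\label{c:homogeneous}
Let $k$ be homogeneous with $\sigma_j\asymp j^{-2s}(\log 2j)^a$, where $s>1/2$ and
$a\in\R$. For every large $n$ there is a set $S$ of $O(n)$ nodes with
\begin{equation}\label{eq:quasiuniform}
 \sup_{\|h\|\le1}\|h-I_Sh\|_2^2\lesssim\sigma_n,\qquad
 \lambda_{\min}(K_S)\gtrsim n\sigma_n,\qquad
 \|I_Sy\|_2^2\lesssim\frac1n\sum_iy_i^2 .
\end{equation}
The first two bounds have the best possible order for sets of $\asymp n$ nodes.
Furthermore, as $B\to\infty$,
$$\Ei(B)\asymp\Er(B)\asymp B^{-\frac{2s}{2s+1}}(\log B)^{\frac a{2s+1}} .$$
\end{corollary}

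The integrated form of \eqref{eq:D}, namely
$\Nc(\gamma\lambda)\ge2\Nc(\lambda)$, holds whenever $\sigma_j\asymp j^{-2s}$. Our
second result shows that it is not sufficient.

\begin{theorem}\label{t:separation}
For every $s>1/2$ there are a countable discrete space $\Gamma$, a measure $\mu$ and
a strictly positive definite kernel $k$ that satisfy \ref{A1} and
$\sigma_j\asymp j^{-2s}$, such that for all $B\ge2$
$$\Er(B)\le C\,B^{-\frac{2s}{2s+1}},\qquad
 \Ei(B)\ge c\,B^{-\frac{2s}{2s+3/2}}(\log B)^{-3},$$
with constants $c,C>0$. The lower bound already holds for Gaussian payoffs of
variance one.
\end{theorem}

In particular, for this kernel the exact minimizer \eqref{eq:minmc} loses a power of
$B$ in the limit $\lambda\downarrow0$, however the models are drawn and however many
payoffs are averaged. The loss cannot be arbitrarily large.

\begin{proposition}\label{p:universal}
There is an absolute constant $C$ such that, for every kernel satisfying \ref{A1},
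$$\Ei(B)\le4\lambda+C\,\frac{\Nc(\lambda)^2}B,\qquad\lambda>0,\ B\ge1 .$$
In particular, $\sigma_j\lesssim j^{-2s}$ with $s>1/2$ implies
$\Ei(B)\lesssim B^{-2s/(2s+2)}$.
\end{proposition}

As in \cite{DHK}, one may ask for rates that do not depend on $\Gamma$ at all.

\begin{corollary}\label{c:dimensionfree}
With suprema over all $(\Gamma,\mu,k)$ that satisfy \ref{A1}, we have for $B\geq2$
$$\sup\Er(B)\le CB^{-1/2},\qquad
 c\,\frac{B^{-2/5}}{\log B}\le\sup\Ei(B)\le CB^{-1/3}.$$
\end{corollary}

\begin{remark}
(a) Both methods use the same kernel. Some such restriction is needed, because for
atomless $\mu$ one can add narrow spikes to a regression estimate and make it
interpolate, cf.\ \cite{HHLS}. Our results concern exact minimizers, and not the
neural networks trained in \cite{DHK}.

(b) Theorem~\ref{t:stable} is an existence result. Its proof gives large constants
and no efficient algorithm for the nodes.

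(c) The gap between the exponents has a finite-dimensional counterpart. In a
$d$-dimensional space of functions on a finite set, nodes of maximal volume give
$\sum_i\|\ell_i\|_2\le d$. Our proof produces spaces in which this sum is at least
$c\,d^{3/4}(\log d)^{-1/2}$ for every set of $d$ nodes. We do not know the correct
power. The question is related to that of the best conditioned square submatrix of a
matrix with orthonormal columns \cite{GTZ}.
\end{remark}

\section{Proofs of the main results}\label{s:proofs}

We start with the allocation of samples. Suppose that $S$ has at most $m$ nodes, that
$\|h-I_Sh\|_2^2\le\varepsilon\|h\|^2$ on $H$, and that
$\sum_i\|\ell_i\|_2^2\le\Lambda$ with $\Lambda\ge1$. Then
\begin{equation}\label{eq:allocation}
 \Ei(B)\le\varepsilon+2m\Lambda/B .
\end{equation}
For $1\le m\le B$, take $M_i=\lfloor B/m\rfloor$ in \eqref{eq:risk}. For $m>B$, the
empty design has error at most one. The case $m=0$ is trivial.

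Both upper bounds begin by replacing $\mu$ with a measure on $O(\Nc(\lambda))$
points. Put $\beta:=2^{-12}$.

\begin{lemma}\label{l:discretize}
For every $\lambda>0$ there are $m\le3\Nc(\lambda)/\beta$ points $\theta_i$, not
necessarily distinct, with $\tau_\lambda(\theta_i)>0$ and the following properties.
The weights $w_i:=\beta/\tau_\lambda(\theta_i)$ satisfy $\sum_iw_i\le3$, and
$\widetilde Q:=\sum_iw_i\,k_{\theta_i}\otimes k_{\theta_i}$ satisfies
\begin{equation}\label{eq:discretize}
 \tfrac12(Q+t)\le\widetilde Q+t\le\tfrac32(Q+t)\qquad\text{for all }t\ge\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Nc=\Nc(\lambda)$ and $E:=Q(Q+\lambda)^{-1}\le1$. On $\{\tau_\lambda>0\}$
define the probability measure $d\nu:=\tau_\lambda\,d\mu/\Nc$, the unit vectors
$u_\theta:=\tau_\lambda(\theta)^{-1/2}(Q+\lambda)^{-1/2}k_\theta$ and the function
$\psi:=1/\Nc+1/\tau_\lambda$. Then
$$\Nc\int u_\theta\otimes u_\theta\,\nu(d\theta)=E,\qquad\Nc\int\psi\,d\nu\le2 .$$
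Let $w:=\beta2^{-J}$ and draw $\lfloor\Nc/w\rfloor$ independent points from $\nu$.
By the law of large numbers, applied to Hilbert--Schmidt operators and to $\psi$,
for large $J$ there is an outcome with
$$\Big\|w\sum_iu_{\theta_i}\otimes u_{\theta_i}-E\Big\|_{\mathrm{op}}\le\frac14,
 \qquad w\sum_i\psi(\theta_i)\le3 .$$
Split the points by Lemma~\ref{l:halving}, keep the part with the smaller sum of
$\psi$, and double $w$. The second inequality is preserved. The operator changes by
at most $5\sqrt w$, where $w$ is the weight before doubling. We do this $J$ times.
The changes add up to at most $5\sqrt\beta\sum_{j\ge1}2^{-j/2}<1/4$, so the operator
stays below $2$ and the lemma applies at each step.

At the end $w=\beta$, and $\beta\sum_i\psi(\theta_i)\le3$ gives the bounds on $m$
and on $\sum_iw_i$. The operator is within $1/2$ of $E$. Conjugating by
$(Q+\lambda)^{1/2}$ gives $\pm(\widetilde Q-Q)\le\frac12(Q+\lambda)$, which implies
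\eqref{eq:discretize}.
\end{proof}

For Theorem~\ref{t:stable} we discretize at a finer scale $\lambda'$. We then thin
the points until they are well separated at scale $\lambda'$, while keeping them
dense at scale $\lambda$.

\begin{proof}[Proof of Theorem~\ref{t:stable}]
Let $\lambda':=\gamma^{52}\lambda$. By \eqref{eq:D} and \eqref{eq:tau},
\begin{equation}\label{eq:twoscales}
 2^{52}\tau_\lambda\le\tau_{\lambda'}\le\gamma^{-52}\tau_\lambda .
\end{equation}
Apply Lemma~\ref{l:discretize} with $\lambda'$. By \eqref{eq:twoscales} we have
$m\le C\Nc(\lambda)$ and $w_i\asymp1/\tau_\lambda(\theta_i)$, with constants that
depend only on $\gamma$. Define
$$x_i:=\sqrt{w_i}\,(\widetilde Q+\lambda)^{-1/2}k_{\theta_i},\qquad
 z_i:=\sqrt{w_i}\,(\widetilde Q+\lambda')^{-1/2}k_{\theta_i}.$$
Then $\sum_ix_i\otimes x_i\le1$ and $\sum_iz_i\otimes z_i\le1$. With $b:=2^{-13}$,
\eqref{eq:discretize} and \eqref{eq:twoscales} give
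$$\|z_i\|^2\ge\tfrac23w_i\tau_{\lambda'}(\theta_i)\ge b,\qquad
 \|x_i\|^2\le2w_i\tau_\lambda(\theta_i)\le2^{-63}=b^4/2048 .$$
Let $S$ be the index set provided by Lemma~\ref{l:selection}. Put
$W:=\diag(w_i)_{i\in S}$ and
$Q_S:=\sum_{i\in S}w_i\,k_{\theta_i}\otimes k_{\theta_i}$.

The Gram matrix of $(z_i)_{i\in S}$ is at least $b/4$. It is at most
$W^{1/2}K_SW^{1/2}/\lambda'$, since $(\widetilde Q+\lambda')^{-1}\le1/\lambda'$.
Hence
\begin{equation}\label{eq:Klower}
 K_S\ge\tfrac b4\,\lambda'\,W^{-1}.
\end{equation}
This proves (ii) and shows that the selected points are distinct.

The other conclusion of Lemma~\ref{l:selection} reads
$\widetilde Q-Q_S\le(1-b^2/64)(\widetilde Q+\lambda)$. Therefore
$Q_S+\lambda\ge\frac{b^2}{64}(\widetilde Q+\lambda)\ge\frac{b^2}{128}Q$, that is,
\begin{equation}\label{eq:sampling}
 \|f\|_2^2\le\frac{128}{b^2}\Big(\sum_{i\in S}w_if(\theta_i)^2+\lambda\|f\|^2\Big),
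 \qquad f\in H .
\end{equation}
The function $f=h-I_Sh$ vanishes at the nodes and has $\|f\|\le\|h\|$, so (i)
follows. For $f=I_Sy$, \eqref{eq:Klower} gives
$\lambda\|f\|^2\le\frac{4\lambda}{b\lambda'}\sum_iw_iy_i^2$, and
\eqref{eq:sampling} yields (iii). Finally, (iii) implies
$\sum_i\|\ell_i\|_2^2\le C$, and \eqref{eq:allocation} gives the bound on $\Ei(B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:homogeneous}]
The eigenvalue decay gives $\Nc(\sigma_n)\asymp n$ and, for small $\lambda$,
$\Nc(\lambda)\asymp\lambda^{-1/(2s)}(\log\frac1\lambda)^{a/(2s)}$. Homogeneity then
implies \eqref{eq:D} for sufficiently small $\gamma$ and $\lambda_0$.
Theorem~\ref{t:stable} with $\lambda=\sigma_n$ gives \eqref{eq:quasiuniform}.

For any $n$ nodes, some nonzero function in the span of $e_1,\dots,e_{n+1}$ vanishes
on them, so the worst-case squared error is at least $\sigma_{n+1}$. Next, let
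$d=\lfloor n/2\rfloor$. Then $K_S$ is the sum of a matrix of rank at most $d$ and a
positive semidefinite matrix with diagonal entries
$\sum_{j>d}\sigma_je_j(\theta_i)^2\le2\sigma_d\tau_{\sigma_d}(\theta_i)$. Taking the
trace on the null space of the first matrix gives
$\lambda_{\min}(K_S)\lesssim n\sigma_n$.

Now let $d\asymp(B(\log B)^a)^{1/(2s+1)}$, so that $\sigma_d\asymp d/B$. The upper
bounds on both errors follow with $\lambda=\sigma_d$. For the lower bounds take
standard Gaussian noise and $h_0=\sqrt{\sigma_d/d}\,\sum_{j\le d}\pm e_j$ with
independent uniform signs. Condition on the simulated models $\theta_i$, listed with
multiplicity. Both methods are linear in the data, so their average error is
unchanged if the signs are replaced by standard Gaussian variables. It is therefore
at least the Gaussian Bayes risk. With $\mathbf e:=(e_1,\dots,e_d)^\top$ and
$|\mathbf e|^2\le2\tau_{\sigma_d}\le Cd$, this risk is
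$$\Tr\Big[\Big(\frac d{\sigma_d}+\sum_i\mathbf e(\theta_i)\mathbf e(\theta_i)^\top
 \Big)^{-1}\Big]\ge\frac{d^2}{d^2/\sigma_d+CBd}\asymp\frac dB . \qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:universal}]
Apply Lemma~\ref{l:discretize} with $\lambda$. If $m=0$, then $Q\le\lambda$ and the
empty design suffices. Otherwise put $v_i:=\sqrt{w_i}\,k_{\theta_i}$ and
$\eta:=\lambda/m$. Among all subsets of $\{1,\dots,m\}$, including the empty one,
let $S$ maximize $\eta^{-|S|}\det(\langle v_i,v_j\rangle)_{i,j\in S}$. The maximum
is at least one, so $K_S$ is invertible. Write $V_S$ for the span of
$(v_i)_{i\in S}$ and put $\delta_i:=\operatorname{dist}(v_i,V_{S\setminus\{i\}})$.
Adding, removing or exchanging one index shows, for $i\in S$ and all $j$, that
$$\operatorname{dist}(v_j,V_S)^2\le\eta,\qquad\delta_i^2\ge\eta,\qquad
 \operatorname{dist}(v_j,V_{S\setminus\{i\}})\le\delta_i .$$
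By \eqref{eq:discretize} we have
$\|f\|_2^2\le2\sum_j\langle f,v_j\rangle^2+2\lambda\|f\|^2$ for all $f\in H$. Since
$h-I_Sh$ is orthogonal to $V_S$, this gives
$\|h-I_Sh\|_2^2\le4\lambda\|h\|^2$.

The function $\ell_i$ is orthogonal to $V_{S\setminus\{i\}}$ and has
$\|\ell_i\|^2=w_i/\delta_i^2$. Hence $\langle\ell_i,v_j\rangle^2\le w_i$ for all $j$,
and $\lambda\|\ell_i\|^2\le mw_i$. It follows that
$\sum_i\|\ell_i\|_2^2\le4m\sum_iw_i\le12m$, and \eqref{eq:allocation} gives
$\Ei(B)\le4\lambda+24m^2/B$. For the last claim use
$\Nc(\lambda)\lesssim\lambda^{-1/(2s)}$ and $\lambda=B^{-2s/(2s+2)}$.
\end{proof}

We turn to the lower bound. The next proposition constructs a kernel on a finite set
for which every set of nodes is inaccurate or unstable.

\begin{proposition}\label{p:block}
There are absolute constants $c>0$ and $L_0$ with the following property. Let
$L\ge L_0$ be an integer, $d:=4^L$, $m:=d^2$ and $\eta>0$. Equip $\{1,\dots,m\}$
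with the uniform distribution. Then there are a strictly positive definite kernel
$\kappa$ on this set and a finitely supported probability measure $\pi$ on the unit
sphere of its RKHS such that:
\begin{enumerate}[label=(\alph*)]
\item $\kappa(\theta,\theta)\le5d$ for all $\theta$;
\item all eigenvalues of the matrix $\kappa/m$ are at most $9$, at least $d$ of them
are at least $1/16$, and all but $2d$ of them are at most $\eta$;
\item every set of nodes $S$ satisfies
$$\int\|h-I_Sh\|_2^2\,\pi(dh)\ge\frac cL\qquad\text{or}\qquad
 \Big(\sum_{i\in S}\|\ell_i\|_2\Big)^2\ge\frac{c\,d^{3/2}}L .$$
\end{enumerate}
\end{proposition}

\begin{proof}
Put $r:=\sqrt d$, $R:=(2L+6)r$ and $q_0:=d+R$. We take $L$ large. In particular,
$144R\le d/2$ and $q_0\le2d\le m/4$. Let $G$ be an $m\times m$ standard Gaussian
matrix, and regard its columns $g_1,\dots,g_m$ as functions of the row index. Almost
surely all square submatrices of $G$ are invertible. By \eqref{eq:extreme} and a
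$\chi^2$ tail bound, with probability tending to one as $L\to\infty$ we have
$\|G\|_{\mathrm{op}}\le3\sqrt m$, $\max_\theta\sum_{i\le2d}g_i(\theta)^2\le4d$ and
\begin{equation}\label{eq:coefficients}
 \Big\|\sum_{i\le m/4}c_ig_i\Big\|_2^2\ge\frac1{16}\sum_{i\le m/4}c_i^2
 \qquad\text{for all }(c_i).
\end{equation}
Two more events with probability tending to one appear in Cases 2 and 3 below. We
fix $G$ in the intersection of all these events.

For $\varepsilon\in(0,1)$ define $\kappa:=G\diag(D_i)G^\top$, where
$$D_i:=\begin{cases}1,&i\le d,\\ 2^{-(i-d)/r},&d<i\le q_0,\\
 \varepsilon^i,&i>q_0.\end{cases}$$
The squared RKHS norm of $\sum_ic_ig_i$ is $\sum_ic_i^2/D_i$, so the functions
$\varphi_i:=\sqrt{D_i}\,g_i$ are orthonormal. Let $\pi$ put mass $1/(2d)$ on each
$\varphi_i$ with $i\le d$, and mass $1/(2R)$ on each $\varphi_i$ with $d<i\le q_0$.
The bounds on $G$ give (a) and (b) for all small $\varepsilon$.

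Fix $S$ with $|S|=n$ and let $\varepsilon\to0$. If $n\le q_0$, then $K_S$ has an
invertible limit, and $I_S$ converges to interpolation with the kernel obtained for
$\varepsilon=0$. If $n>q_0$, any data have a unique interpolant in the span of
$g_1,\dots,g_n$, and its squared norm is $O(\varepsilon^{-n})$. The interpolant of
minimal norm thus has $c_i^2=O(\varepsilon^{i-n})$ for $i>n$, so it converges to
this unique interpolant. There are finitely many sets $S$, and $\pi$ does not depend
on $\varepsilon$. It therefore suffices to prove (c) for the limits, and then to
halve $c$. From now on $I_S$ and $\ell_i$ denote the limits.

\smallskip
\emph{Case 1: $n\le d/2$.} In the basis $\varphi_1,\dots,\varphi_{q_0}$, the map
$I_S$ is an orthogonal projection matrix $P$ of rank $n$. For $i\le d$, the
coefficient of $g_i$ in $\varphi_i-I_S\varphi_i$ is $1-P_{ii}$. By
\eqref{eq:coefficients} and convexity, the integral in (c) is at least
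$\frac1{32}(1-n/d)^2\ge1/128$.

\smallskip
\emph{Case 2: $d/2<n\le d-144R$.} We show that interpolation confuses the functions
$\varphi_{d+i}$ with combinations of $g_1,\dots,g_d$. Let $E_0$ and $E_1$ be the
submatrices of $G$ with rows in $S$ and with columns $1,\dots,d$ and
$d+1,\dots,q_0$, respectively. Put
$$W:=E_0E_0^\top,\qquad\Delta:=\diag(2^{-i/r})_{i\le R},\qquad
 F:=W^{-1/2}E_1\Delta^{1/2}.$$
The coefficients of $g_1,\dots,g_d$ in $I_S\varphi_{d+i}$ form the $i$-th column of
$$E_0^\top(W+E_1\Delta E_1^\top)^{-1}E_1\Delta^{1/2}
 =E_0^\top W^{-1/2}(1+FF^\top)^{-1}F .$$
The matrix $E_0^\top W^{-1/2}$ is an isometry. If $\zeta_1\ge\dots\ge\zeta_R$ are
the eigenvalues of $F^\top F$, then \eqref{eq:coefficients} gives
\begin{equation}\label{eq:aliasing}
 \int\|h-I_Sh\|_2^2\,\pi(dh)\ge\frac1{32R}\sum_{i=1}^R\frac{\zeta_i}{(1+\zeta_i)^2}.
\end{equation}

Let $W_1:=E_1^\top E_1$, $U:=E_1W_1^{-1/2}$, $W_2:=(U^\top W^{-1}U)^{-1}$ and
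$\nu:=d-n+R$. Then $W_1\sim\Wc_R(n)$. Conditioning on $E_1$ and using
\eqref{eq:wishart} shows that $W_2\sim\Wc_R(\nu)$. The $\zeta_i$ are the squared
singular values of $W_2^{-1/2}W_1^{1/2}\Delta^{1/2}$. Both $n$ and $\nu$ are at
least $144R$. By Lemma~\ref{l:bulk}, each of $(W_1/n)^{1/2}$ and $(W_2/\nu)^{1/2}$
has fewer than $r$ eigenvalues outside $[\frac12,\frac32]$, except with probability
at most $2e^{-9rR/2}\le2e^{-9Ld}$. There are at most $(2m)^d\le e^{4Ld}$ sets $S$ in
this case. So, with probability tending to one, the property holds for all of them.

Thus $W_2^{-1/2}W_1^{1/2}$ differs by a matrix of rank at most $2r$ from a matrix
whose singular values lie in $[\sqrt\rho/3,3\sqrt\rho]$, where
$\rho:=n/\nu\in[\frac12,d]$. Weyl's inequalities give
$$\tfrac1{36}\,\rho\,2^{-i/r}\le\zeta_i\le36\,\rho\,2^{-i/r},\qquad2r<i\le R-2r .$$
The number $i_0:=r\log_2(8\rho)$ lies in $[2r,R-3r]$. The $r$ integers
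$i\in(i_0,i_0+r]$ therefore satisfy $1/576\le\zeta_i\le9/2$. The right-hand side of
\eqref{eq:aliasing} is at least a constant multiple of $r/R$, and hence of $1/L$.

\smallskip
\emph{Case 3: $d-144R<n\le m/4$.} Put $q:=\max\{n,q_0\}$, so that $q-n\le145R$. Let
$E$ be the submatrix of $G$ with rows in $S$ and columns $1,\dots,q$, and let
$W:=EE^\top\sim\Wc_n(q)$. The function $\ell_i$ lies in the span of $g_1,\dots,g_q$,
and $E$ maps its coefficient vector to the $i$-th unit vector. The squared length of
any such vector is at least $(W^{-1})_{ii}$. By \eqref{eq:coefficients},
$\|\ell_i\|_2^2\ge(W^{-1})_{ii}/16$.

Let $n':=\lceil n/2\rceil$ and $t:=\lceil700L\sqrt n\rceil$. For large $L$ we have
$145R\le t\le n'/4$. For $J\subset S$ with $|J|=n'$, \eqref{eq:wishart} shows that
$((W^{-1})_{JJ})^{-1}\sim\Wc_{n'}(n'+q-n)$. Lemma~\ref{l:edge} gives
\begin{equation}\label{eq:half}
 \sum_{i\in J}(W^{-1})_{ii}\ge c\,n'/t,
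\end{equation}
except with probability at most $Ce^{-cL^2n}$. For each $n$ there are at most
$(2m)^n\le e^{4Ln}$ pairs $(S,J)$. Summing over $n>d/2$, we see that
\eqref{eq:half} holds for all pairs with probability tending to one. Choose for $J$
the positions of the $n'$ smallest diagonal entries of $W^{-1}$. Then at least $n/2$
diagonal entries are at least $c/t$, and
$$\Big(\sum_i\|\ell_i\|_2\Big)^2\gtrsim\frac{n^2}t\gtrsim\frac{d^{3/2}}L .$$

\smallskip
\emph{Case 4: $n>m/4$.} Since $\ell_i(\theta_i)=1$, we have $\|\ell_i\|_2^2\ge1/m$.
Hence $(\sum_i\|\ell_i\|_2)^2\ge n^2/m\ge d^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:separation}]
For $L\ge L_0$ put $d_L:=4^L$ and $m_L:=d_L^2$. Let $\Gamma_L$, $\kappa_L$ and
$\pi_L$ be the set, kernel and measure of Proposition~\ref{p:block} with
$\eta=m_L^{-2s}$. Let $\Gamma$ be the disjoint union of the $\Gamma_L$. Let $\mu$ be
uniform on each $\Gamma_L$, with total mass $p_L$ proportional to $L^{-2}$. Define
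$$k:=\alpha\,p_L^{-1}d_L^{-2s}\,\kappa_L\quad\text{on }\Gamma_L\times\Gamma_L,$$
and $k:=0$ between different blocks. Since $s>1/2$, property (a) gives \ref{A1} for
a small $\alpha\in(0,1)$.

The eigenvalues of $Q$ on block $L$ are those of $\kappa_L/m_L$, multiplied by
$\alpha d_L^{-2s}$. By (b), for small $t$ the number of eigenvalues above $t$ is at
least $ct^{-1/(2s)}$ and at most
$$\sum_{L:\ 9d_L^{-2s}>t}2d_L+\sum_{L:\ m_L^{-2s}>t}m_L\le Ct^{-1/(2s)} .$$
Thus $\sigma_j\asymp j^{-2s}$, and \eqref{eq:ridge} gives the bound on $\Er(B)$.

Fix $L$. Draw $h$ from $\pi_L$, independently of the design, and let
$h_0:=(\alpha p_L^{-1}d_L^{-2s})^{1/2}h$ on $\Gamma_L$ and $h_0:=0$ elsewhere. Then
$\|h_0\|=1$. Let the payoff be Gaussian with mean $h_0(\theta)$ and variance one.
Interpolation acts on each block separately and is unchanged when the kernel is
scaled. The Cauchy--Schwarz inequality gives
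$$\sum_i\frac{\|\ell_i\|_2^2}{M_i}\ge
 \frac1B\Big(\sum_{\theta_i\in\Gamma_L}\|\ell_i\|_2\Big)^2 .$$
By (c), for every realization of the design the average of \eqref{eq:risk} over $h$
is at least
$$\frac cL\min\Big\{\alpha\,d_L^{-2s},\ \frac{p_L\,d_L^{3/2}}B\Big\}.$$
Averaging over the design shows that this is a lower bound for $\Ei(B)$. It remains
to choose the least $L\ge L_0$ with $d_L\ge B^{1/(2s+3/2)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dimensionfree}]
We always have $\Nc(\lambda)\le1/\lambda$. Take $\lambda=B^{-1/2}$ in
\eqref{eq:ridge} and $\lambda=B^{-1/3}$ in Proposition~\ref{p:universal}. For the
lower bound use a single block with $k=\kappa/(5d)$. The preceding proof gives
$\Ei(B)\gtrsim L^{-1}\min\{1/d,\ d^{3/2}/B\}$, and we choose $d\asymp B^{2/5}$.
\end{proof}

\section{Case study}\label{s:case}

We first consider the space used for the Black--Scholes model in \cite{DHK}. Here
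$\Gamma=[0,1]$ carries the uniform distribution, $k(x,y)=1-|x-y|$ and
$$\|f\|^2=\tfrac12(f(0)+f(1))^2+\tfrac12\int_0^1f'(x)^2\,dx .$$
This norm is equivalent to the first-order Sobolev norm, so $\sigma_j\asymp j^{-2}$.
Inserting the inequality $\|f\|_\infty^2\le C\|f\|_2\|f\|$ into \eqref{eq:tau} gives
$\tau_\lambda\lesssim\lambda^{-1/2}$. Hat functions of width $\sqrt\lambda$ give the
reverse bound. The kernel is therefore homogeneous, and both errors have order
$B^{-2/3}$.

In this space good nodes are well known. For the nodes $0,1/n,\dots,1$, the
interpolant is piecewise linear and $\sum_i\|\ell_i\|_2^2=2/3$. With $M$ samples per
node, Wirtinger's inequality and \eqref{eq:risk} give
$$\E\|I_S\bar X-h_0\|_2^2\le\frac2{\pi^2n^2}+\frac2{3M},\qquad(n+1)M\le B .$$
So once $n\asymp B^{1/3}$, the worst-case error of MinMC in this space is smaller by
at most a constant factor.

For a model with $p\ge2$ parameters, a common choice is a tensor product space. Take
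the torus $\Gamma=\R^p/\mathbb Z^p$ with the uniform distribution and, for $s>1/2$,
$$k(x,y)=c_{s,p}\sum_{j\in\mathbb Z^p}\ \prod_{i=1}^p(1+|j_i|)^{-2s}\,
 \cos(2\pi\langle j,x-y\rangle),$$
normalized by $k(x,x)=1$. Its RKHS is the Sobolev space of mixed smoothness $s$, and
$\sigma_n\asymp n^{-2s}(\log2n)^{2s(p-1)}$. Here the familiar nodes do not have
optimal accuracy: Smolyak interpolation on a sparse grid has squared error of order
$\sigma_n(\log n)^{p-1}$, see \cite{DTU}. By translation invariance,
\eqref{eq:tau} does not depend on $\theta$, so Corollary~\ref{c:homogeneous}
applies. It provides $O(n)$ nodes that have the optimal accuracy of \cite{DKU} and
at which plain kernel interpolation is uniformly stable in the sense of
\eqref{eq:quasiuniform}. Consequently,
$$\Ei(B)\asymp\Er(B)\asymp\Big(\frac{(\log B)^{p-1}}B\Big)^{\frac{2s}{2s+1}} .$$

\appendix
\section{Operator theoretic results}

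The families of vectors below are finite, so we may work in their span. A real
polynomial is \emph{real stable} if it has no zero whose coordinates all have
positive imaginary part. A point $z\in\R^m$ is \emph{above the roots} of $f$ if
$f(z+u)>0$ for all $u\in[0,\infty)^m$. Put $\Phi_f^i:=\partial_if/f$. We use the
following results of \cite{MSS}.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} (Sections 3 and 4.) Let $v_1,\dots,v_m$ be independent random
vectors with finite support, and let $A_i:=\E[v_iv_i^\top]$. The polynomial
$$\chi(t):=\prod_{i=1}^m(1-\partial_{z_i})
 \det\Big(t+\sum_iz_iA_i\Big)\Big|_{z=0}$$
has only real roots. With positive probability, $\|\sum_iv_iv_i^\top\|_{\mathrm{op}}$
is at most its largest root. For fixed $t>0$, the determinant is real stable in $z$.
\item\label{M2} (Section 3 and Lemmas 5.9 and 5.10.) Let $f$ be real stable, let $z$
be above its roots, and suppose that $\Phi_f^j(z)\le1-1/\delta$ with $\delta>0$.
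Then $g:=(1-\partial_j)f$ is real stable. The point $z'$ obtained by adding $\delta$
to $z_j$ is above the roots of $g$, and $\Phi_g^i(z')\le\Phi_f^i(z)$ for all $i$.
\end{enumerate}

\begin{lemma}\label{l:mss}
Let $v_i$ and $A_i$ be as in \ref{M1}. Let $\delta>1$, and let $D$ be a symmetric
matrix such that $Z:=D-\delta\sum_iA_i$ is positive definite. If
$\Tr(Z^{-1}A_i)\le1-1/\delta$ for all $i$, then $\sum_iv_iv_i^\top\le D$ with
positive probability.
\end{lemma}

\begin{proof}
Replacing $v_i$ by $D^{-1/2}v_i$, we may assume that $D=1$. For $t\ge1$ put
$f(z):=\det(t+\sum_iz_iA_i)$. The point $(-\delta,\dots,-\delta)$ is above the roots
of $f$, and there
$$\Phi_f^i=\Tr\big((Z+t-1)^{-1}A_i\big)\le1-1/\delta .$$
Applying \ref{M2} for $j=1,\dots,m$ moves this point to the origin and shows that
$\chi(t)>0$. Hence the largest root of $\chi$ is less than one, and \ref{M1}
applies.
\end{proof}

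\begin{lemma}\label{l:halving}
Let $u_i$ be unit vectors, let $0<w\le1/9$, and suppose that
$A:=w\sum_iu_i\otimes u_i\le2$. Then the indices can be split into two sets whose
partial sums $A_+$ and $A_-$ satisfy $\|2A_\pm-A\|_{\mathrm{op}}\le5\sqrt w$.
\end{lemma}

\begin{proof}
Let $v_i$ equal $(\sqrt w\,u_i,0)$ or $(0,\sqrt w\,u_i)$, with probability $1/2$
each. Put $\delta:=1/(1-\sqrt w)$, and let $D$ be block diagonal with both blocks
equal to $\frac\delta2A+\sqrt w$. Then $Z=\sqrt w$ and
$\Tr(Z^{-1}A_i)=\sqrt w=1-1/\delta$. Lemma~\ref{l:mss} gives a splitting with
$2A_\pm-A\le(\delta-1)A+2\sqrt w\le5\sqrt w$. The two operators on the left are
negatives of each other.
\end{proof}

The next lemma selects one set that is well separated for one family of vectors and
carries a fixed share of another.

\begin{lemma}\label{l:selection}
Let $b\in(0,1]$. Let $x_1,\dots,x_m$ and $z_1,\dots,z_m$ be vectors with
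$$\sum_ix_i\otimes x_i\le1,\qquad\sum_iz_i\otimes z_i\le1,\qquad
 \|z_i\|^2\ge b,\qquad\|x_i\|^2\le\frac{b^4}{2048}.$$
Then there is $S\subset\{1,\dots,m\}$ such that
$$(\langle z_i,z_j\rangle)_{i,j\in S}\ge\frac b4,\qquad
 \sum_{i\notin S}x_i\otimes x_i\le1-\frac{b^2}{64}.$$
\end{lemma}

\begin{proof}
The Gram matrix $G$ of the $z_i$ satisfies $0\le G\le1$. Choose vectors $z_i'$ with
Gram matrix $1-G$. Then $\sum_iz_i'\otimes z_i'\le1$ and $\|z_i'\|^2\le1-b$.

Put $p:=b/8$. Independently for each $i$, with probability $p$ we put $i$ into $S$
and set $v_i:=(z_i',0)$. Otherwise we set $v_i:=(0,x_i)$. Define $\delta\in(1,2)$ by
$1-1/\delta=p(1-b/4)$, and let $D$ have the two scalar blocks $1-b/4$ and $1-pb/8$.
We have $\delta p\le b/4$ and $\delta(1-p)=1-\delta pb/4\le1-pb/4$. The two blocks of
$Z$ are therefore at least $1-b/2$ and $pb/8$, and
$$\Tr(Z^{-1}A_i)\le\frac{p(1-b)}{1-b/2}+\frac8{pb}\cdot\frac{b^4}{2048}
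 \le p\Big(1-\frac b2\Big)+\frac{pb}4=1-\frac1\delta .$$
Lemma~\ref{l:mss} yields a set $S$ with
$\sum_{i\in S}z_i'\otimes z_i'\le1-b/4$ and
$\sum_{i\notin S}x_i\otimes x_i\le1-b^2/64$. The first inequality is equivalent to
$1-G_{SS}\le1-b/4$.
\end{proof}

\section{Gaussian matrices}

For $\nu\ge n$, let $\Wc_n(\nu)$ be the law of $Z^\top Z$, where $Z$ is a
$\nu\times n$ standard Gaussian matrix. We use three published facts.

First, the singular values $s_i$ of $Z$ satisfy \cite[Theorem II.13]{DS}
\begin{equation}\label{eq:extreme}
 \mathbb P\Big(\max_i|s_i-\sqrt\nu|\ge\sqrt n+u\Big)\le2e^{-u^2/2},\qquad u>0 .
\end{equation}
Second, if $W\sim\Wc_n(\nu)$ and $U$ is a fixed $n\times n'$ matrix with orthonormal
columns, then \cite[Theorem 3.2.11]{Mui}
\begin{equation}\label{eq:wishart}
 (U^\top W^{-1}U)^{-1}\sim\Wc_{n'}(\nu-n+n').
\end{equation}
Third, there are absolute constants $c,C>0$ with the following property
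\cite[Theorem 1.2]{Sz91}. For integers $1\le t\le n/2$, the $t$-th smallest singular
value of an $n\times n$ standard Gaussian matrix is at most $Ct/\sqrt n$, except with
probability at most $Ce^{-ct^2}$.

\begin{lemma}\label{l:edge}
There are absolute constants $c,C>0$ such that, for $W\sim\Wc_n(n+j)$ and every
integer $t\geq1$ with $0\le j\le t\le n/4$,
$$\mathbb P\big(\Tr\,W^{-1}<c\,n/t\big)\le Ce^{-ct^2}.$$
\end{lemma}

\begin{proof}
The matrix $W$ is the sum of a $\Wc_n(n)$ matrix and a matrix of rank at most $j$.
By Szarek's estimate, outside the exceptional event the first summand has $2t$
eigenvalues that are at most $4C^2t^2/n$. By interlacing, $W$ has at least
$2t-j\ge t$ such eigenvalues. Their reciprocals add up to at least $n/(4C^2t)$.
\end{proof}

\begin{lemma}\label{l:bulk}
Let $W\sim\Wc_R(\nu)$ with $R\ge2$ and $\nu\ge144R$, and let $1\le r\le R$. The
probability that $(W/\nu)^{1/2}$ has at least $r$ eigenvalues outside
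$[\frac12,\frac32]$ is at most $e^{-r\nu/32}$.
\end{lemma}

\begin{proof}
Write $W=Z^\top Z$, and let $\phi(Z)$ be the Euclidean norm of the $r$ largest of the
numbers $|s_i-\sqrt\nu|$. The vector of singular values is $1$-Lipschitz with respect
to the Hilbert--Schmidt norm, and hence so is $\phi$. By \eqref{eq:extreme},
$$\E\,\phi\le\sqrt r\,(\sqrt R+\sqrt{2\pi})\le3\sqrt{rR}\le\sqrt{r\nu}/4 .$$
The event in question implies $\phi\ge\sqrt{r\nu}/2$, and Gaussian concentration
gives the claim.
\end{proof}

\begin{thebibliography}{GGMM18}

\bibitem[BLLT20]{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign
overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

\bibitem[BBC20]{BBC} A.~Belhadji, R.~Bardenet and P.~Chainais. Kernel interpolation
with continuous volume sampling. \emph{ICML}, 2020. arXiv:2002.09677.

\bibitem[Bow24]{Bow} M.~Bownik. Selector form of Weaver's conjecture, Feichtinger's
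conjecture, and frame sparsification. Preprint, 2024.

\bibitem[BCMS19]{BCMS} M.~Bownik, P.~Casazza, A.~W. Marcus and D.~Speegle. Improved
bounds in Weaver and Feichtinger conjectures. \emph{J. Reine Angew. Math.} 749, 2019.

\bibitem[CDV07]{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized
least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem[DS01]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
Vol.~I. North-Holland, 2001.

\bibitem[DMS10]{DMS} S.~De~Marchi and R.~Schaback. Stability of kernel-based
interpolation. \emph{Adv. Comput. Math.} 32, 2010.

\bibitem[DHK25]{DHK} N.~Detering, N.~Hufnagel and P.~Kr\"uhner. Monte Carlo on a
single sample. arXiv:2509.17025, 2025.

\bibitem[DKU23]{DKU} M.~Dolbeault, D.~Krieg and M.~Ullrich. A sharp upper bound for
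sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63, 2023.

\bibitem[DTU18]{DTU} D.~D\~ung, V.~Temlyakov and T.~Ullrich. \emph{Hyperbolic Cross
Approximation}. Birkh\"auser, 2018.

\bibitem[GGMM18]{GGMM} M.~Ga\ss, K.~Glau, M.~Mahlstedt and M.~Mair. Chebyshev
interpolation for parametric option pricing. \emph{Finance Stoch.} 22, 2018.

\bibitem[GTZ97]{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov and N.~L. Zamarashkin. A
theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261, 1997.

\bibitem[HHLS23]{HHLS} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart.
Mind the spikes: Benign overfitting of kernels and neural networks in fixed
dimension. \emph{NeurIPS}, 2023.

\bibitem[HNSW11]{HNSW} T.~Hangelbroek, F.~J. Narcowich, X.~Sun and J.~D. Ward. Kernel
approximation on manifolds II: The $L_\infty$ norm of the $L_2$ projector.
\emph{SIAM J. Math. Anal.} 43, 2011.

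\bibitem[KU26]{KU} D.~Krieg and M.~Ullrich. Approximation of functions: Optimal
sampling and complexity. arXiv:2602.02066, 2026.

\bibitem[LZL23]{LZL} Y.~Li, H.~Zhang and Q.~Lin. Kernel interpolation generalizes
poorly. arXiv:2303.15809, 2023.

\bibitem[LR20]{LR} T.~Liang and A.~Rakhlin. Just interpolate: Kernel ``ridgeless''
regression can generalize. \emph{Ann. Statist.} 48, 2020.

\bibitem[MSS15]{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing
families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Ann. of Math.} 182, 2015.

\bibitem[MR22]{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge
regression with random design. \emph{C. R. Math.} 360, 2022.

\bibitem[Mui82]{Mui} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical
Theory}. Wiley, 1982.

\bibitem[NOU16]{NOU} S.~Nitzan, A.~Olevskii and A.~Ulanovskii. Exponential frames on
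unbounded sets. \emph{Proc. Amer. Math. Soc.} 144, 2016.

\bibitem[RZ19]{RZ} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace
kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

\bibitem[Sch95]{Sch} R.~Schaback. Error estimates and condition numbers for radial
basis function interpolation. \emph{Adv. Comput. Math.} 3, 1995.

\bibitem[Sza90]{Sz90} S.~J. Szarek. Spaces with large distance to $\ell_\infty^n$ and
random matrices. \emph{Amer. J. Math.} 112, 1990.

\bibitem[Sza91]{Sz91} S.~J. Szarek. Condition numbers of random matrices.
\emph{J. Complexity} 7, 1991.

\bibitem[Yan25]{Yang} Y.~Yang. Sobolev norm inconsistency of kernel interpolation.
arXiv:2504.20617, 2025.

\end{thebibliography}
\end{document}
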